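\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\midd}{\mathrel{\Vert}}
\DeclareMathOperator{\tr}{tr}

\title{The Hellinger Bounds in Regular Models:\\
Exceptional Scales and a Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether the squared Hellinger distance bounds the Kullback--Leibler divergence is decided on the event that the likelihood ratio exceeds four.
This article determines how much probability a regular parametric model can place on that event across scales.
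If the likelihood ratio has a locally bounded moment of any positive order, it follows that the logarithmic factor in the known Hellinger bound disappears outside a thin set of scales.
This holds for location models of every dimension, and at almost every parameter of general models of dimension one or two.
From dimension three on, and for the Kullback--Leibler variation in every dimension, the bound can fail at all scales.
We characterize the possible exceptional sets exactly.
We then apply the result to the sample size needed to find one shifted population among many.
\end{abstract}

\section{Introduction}

Likelihood theory often treats the Kullback--Leibler divergence and the squared Hellinger distance as locally interchangeable, on the grounds that both are approximated by the Fisher information.
For the Hellinger distance, the approximation follows from differentiability in quadratic mean.
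For the divergence, it is derived under further smoothness and domination assumptions (\citealp[Chapter 2]{k1959}; \citealp[Section 2.6]{pw2025}), and a quadratic bound is often simply assumed, as in lower bounds for nonparametric regression \citep[Section 2.5]{t2009}.
Some assumption is needed, since a compactly supported density can have finite Fisher information while all of its translates are at infinite divergence.

Two general bounds are in common use.
A bounded likelihood ratio gives $K\lesssim h^2$ \citep[(7.6)]{bm1998}.
A bounded moment of the likelihood ratio, which is much easier to come by, gives only $K\lesssim h^2\log(1/h)$ for small $h$ (\citealp[Theorem 5]{ws1995}; \citealp[Lemmas 8.6 and 8.7]{ggv2000}).
The logarithm has been removed in particular models, notably Gaussian location mixtures \citep{jpw2023,lm2026}.

\citet{k2026} located the obstruction.
He showed that the divergence, the Kullback--Leibler variation, and the Bernstein ``norm'' each admit a Hellinger bound if and only if the corresponding integral over the \emph{unfavorable event} $\{p_0/p>4\}$ does.
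His Example 5 shows that a bounded moment does not guarantee this, but the failure there occurs at a boundary point at which the model is not differentiable.
This suggests a question: how likely can the unfavorable event be in a regular model, and is it unlikely enough to pay for the logarithm?
Classical theory says only that its probability is $o(h^2)$; see the proof of \citet[Theorem 7.2]{v1998}.

In this article, we answer the question exactly.
Call distance $2^{-j}$ in the parameter space \emph{scale $j$}.
At any one scale nothing better than $o(h^2)$ can be promised, but the Fisher information limits the total over all scales.
Under a bounded moment of the likelihood ratio, the following table gives the necessary and sufficient condition on an infinite set $E$ of scales for some regular $d$-dimensional model to violate the Hellinger bound along $E$ at almost every parameter.
\begin{center}
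\begin{tabular}{lcc}
\toprule
Class of models & Divergence & Variation of order $k\geq2$\\
\midrule
Location, any $d$ & $\sum_{j\in E}1/j<\infty$ & no restriction\\
General, $d=1$ & $\sum_{j\in E}1/j<\infty$ & no restriction\\
General, $d=2$ & $\sum_{j\in E}1/(j\log(ej))<\infty$ & no restriction\\
General, $d\geq3$ & no restriction & no restriction\\
\bottomrule
\end{tabular}
\end{center}
In the first three rows, $K/h^2\to2$ outside such a set.
In the last row, $\log(1/h)$ improves to $(\log(1/h))^{1-2/d}$ at most scales, and this exponent is optimal.
For general moment conditions on the log-likelihood ratio we obtain a series test, which for the divergence in location models has the form of Carleman's condition.
To our knowledge, these results are new even for location models on the line.

The proofs start from the observation that the unfavorable event forces the surface of root densities to bend.
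This brings in square function estimates from harmonic analysis: the description of Sobolev spaces by second differences \citep[Chapter V]{s1970} and the affine approximation theorem of \citet{d1985}; see \citet{hn2019} for vector-valued versions.
It is known that affine approximation errors in the supremum norm are square summable in dimension one \citep{j1990} and need not be in higher dimensions \citep{f1990}.
We need a sharp packing bound for these errors, including the exact logarithm in dimension two, and we prove it below.

Section~\ref{sec:def} fixes the setting.
Section~\ref{sec:bounds} proves the bounds, and Section~\ref{sec:sharp} constructs models showing that they cannot be improved.
Section~\ref{sec:app} gives an application that requires no moment condition.
Section~\ref{sec:conc} concludes.

\section{Definition}\label{sec:def}

We write $Pf$ for the expectation of $f$ under $P$ and $\|\cdot\|$ for the norm of $L^2(\mu)$, where $\mu$ is a dominating measure.
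The discrepancy measures are
\[
h(p,q)=\|\sqrt p-\sqrt q\|,\qquad
K(p\midd q)=P\log\frac pq,\qquad
V_k(p\midd q)=P\Bigl|\log\frac pq\Bigr|^k,
\]
and the Bernstein ``norm'' is given by $\|f\|_{P,B}^2=2P(e^{|f|}-1-|f|)$.
A model is a family of densities $\{p_\theta:\theta\in\Theta\}$ with $\Theta\subset\R^d$ open.
Throughout, $\xi_\theta=\sqrt{p_\theta}$ and $r=p_\theta/p_\eta$, with $r=\infty$ where $p_\eta=0<p_\theta$.

\begin{defn}[Lipschitz and regular models]
A model is \emph{Lipschitz} if $\theta\mapsto\xi_\theta$ is locally Lipschitz into $L^2(\mu)$.
It is \emph{regular} if this map is continuously Fr\'echet differentiable and the Fisher information $I(\theta)=4\int\dot\xi_\theta\dot\xi_\theta^\top$ is nonsingular \citep[Section 2.1]{bkrw1993}.
A \emph{location model} is one with $p_\theta(x)=f(x-\theta)$ on $\R^d$.
It is regular if and only if $\sqrt f$ has a square integrable weak gradient.
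\end{defn}

\begin{defn}[Multiples at scale $j$]
For integers $j\geq1$ and real $k\geq1$, let
\[
a_j(\theta)=4^j\sup_{|\eta-\theta|\leq2^{-j}}P_\theta(r>4),\qquad
\ell_{k,j}(\theta)=4^j\sup_{|\eta-\theta|\leq2^{-j}}P_\theta\bigl([\log r]^k\one\{r>4\}\bigr).
\]
\end{defn}

Theorem 2 of \citet{k2026} states that, for $k\geq2$ and a constant $C_k$,
\begin{align}
\tfrac13P_\theta([\log r]\one\{r>4\})&\leq K(p_\theta\midd p_\eta)\leq3h(p_\theta,p_\eta)^2+P_\theta([\log r]\one\{r>4\}),\label{eq:kajiK}\\
P_\theta([\log r]^k\one\{r>4\})&\leq V_k(p_\theta\midd p_\eta)\leq C_kh(p_\theta,p_\eta)^2+P_\theta([\log r]^k\one\{r>4\}).\label{eq:kajiV}
\end{align}
In a regular model, $h(p_\theta,p_\eta)\asymp|\eta-\theta|$ near $\theta$.
Hence $\ell_{1,j}(\theta)$ is bounded along a set of scales exactly when the divergence on the corresponding balls is bounded by a constant times their squared Hellinger radii.
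The same goes for $\ell_{k,j}$ and $V_k$.

\begin{defn}[Gauge]
For $t\in(0,1]$, let
\[
\Phi_1(t)=t,\qquad\Phi_2(t)=\frac t{\log(e/t)},\qquad\Phi_d(t)=t^{d/2}\quad(d\geq3).
\]
We consider two classes of models.
The class of Lipschitz models of dimension $d$ has \emph{gauge} $\Phi=\Phi_d$.
The class of regular location models of dimension $d$ has gauge $\Phi=\Phi_1$, whatever $d$ is.
\end{defn}

In a location model the multiples do not depend on $\theta$, so ``almost every $\theta$'' below means ``every $\theta$''.
We use two elementary facts about series.
\begin{enumerate}
\item[(S1)] Let $x_j\geq0$ and $w_j>0$. If $\sum_{j:x_j>1/n}w_j<\infty$ for every $n$, then there is a set $E$ with $\sum_{j\in E}w_j<\infty$ such that $x_j\to0$ off $E$.
Indeed, take $E=\bigcup_n\{j\geq J_n:x_j>1/n\}$, with $J_n$ so large that the $n$th set has weight at most $2^{-n}$.
\item[(S2)] If $E$ is infinite and $\sum_{j\in E}\Phi_d(\tau_j)<\infty$, then $\lambda_j\tau_j\leq1$ on $E$ and $\sum_{j\in E}\Phi_d(\lambda_j\tau_j)<\infty$ whenever $\lambda_j\geq1$ tends to infinity slowly enough.
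This follows from $\Phi_d(\lambda t)\leq\lambda^d\Phi_d(t)$.
\end{enumerate}
A limit ``off $E$'' is vacuous if the complement of $E$ is finite, which cannot happen in (S1) when $\sum_jw_j=\infty$.

\section{The Hellinger Bounds}\label{sec:bounds}

\subsection{The Unfavorable Event}

On $\{r>4\}$ we have $\xi_\eta<\xi_\theta/2$.
Root densities are nonnegative, so on this event $2\xi_\theta-3\xi_\eta+\xi_\zeta\geq\xi_\theta/2$ for any third parameter $\zeta$.
In particular,
\begin{equation}\label{eq:three}
P_\theta(r>4)\leq4\|2\xi_\theta-3\xi_\eta+\xi_\zeta\|^2,\qquad\zeta=\theta+3(\eta-\theta).
\end{equation}
With this $\zeta$, the combination on the right annihilates affine functions of the parameter.
Thus the unfavorable event is controlled by the deviation of the model from an affine map.

\begin{thm}[Location models]\label{thm:loc}
In a regular location model of any dimension,
\[
\sum_{j\geq1}a_j\leq60\tr I.
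\]
\end{thm}

\begin{proof}
Let $\hat\xi$ be the unitary Fourier transform of $\sqrt f$.
Since $2-3z+z^3=(z-1)^2(z+2)$, we have $|2-3e^{it}+e^{3it}|\leq3(t^2\wedge4)$.
Put $y_j=4^{-j}|\omega|^2$.
By (\ref{eq:three}) and Plancherel's theorem,
\[
a_j\leq36\cdot4^j\int(y_j\wedge4)^2|\hat\xi(\omega)|^2d\omega
=36\int\Bigl(y_j\wedge\frac{16}{y_j}\Bigr)|\omega|^2|\hat\xi(\omega)|^2d\omega.
\]
For $\omega\neq0$, exactly one term $y$ of $(y_j)_{j\in\mathbb Z}$ lies in $(1,4]$, and $\sum_j(y_j\wedge16/y_j)\leq\frac43(y+4/y)\leq\frac{20}3$.
Finally, $\int|\omega|^2|\hat\xi|^2=\frac14\tr I$.
\end{proof}

Without translation invariance, the worst $\eta$ near $\theta$ can be confined to a small part of the parameter space.
The cost of this in Fisher information depends on the dimension.

\begin{thm}[Exceptional scales]\label{thm:gen}
Consider a model in a class with gauge $\Phi$, and let $\tau_j\in(0,1]$ be nonincreasing.
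For almost every $\theta$, there is a set $E$ of scales such that
\[
\sum_{j\in E}\Phi(\tau_j)<\infty\qquad\text{and}\qquad a_j(\theta)=o(\tau_j)\quad\text{off }E.
\]
\end{thm}

\begin{rem}
Up to constants, $\Phi_d(\beta^2)$ is $\beta^2$ times the capacity of a ball of small radius $\beta$ relative to the unit ball.
This is the origin of the three cases.
\end{rem}

\begin{proof}
For location models, Theorem~\ref{thm:loc} gives $\sum_{j:a_j>\tau_j/n}\tau_j\leq n\sum_ja_j<\infty$, and (S1) applies.
For Lipschitz models, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{j:\,a_j(\theta)>\tau_j}\Phi_d(\tau_j)<\infty
\end{equation}
for almost every $\theta$ in a given compact set $\Theta_0\subset\Theta$.
Indeed, we may then apply (\ref{eq:goal}) to each sequence $\tau_j/n$ and use $\Phi_d(\tau_j)\leq n^d\Phi_d(\tau_j/n)$ and (S1).

Multiply $\xi_\theta$ by a smooth cutoff equal to one near $\Theta_0$.
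This gives a compactly supported Lipschitz map $F$ from $\R^d$ into a separable Hilbert space.
Implicit constants below depend only on $d$ and $F$.

\emph{Step 1: Affine approximation in mean square.}
For a half-open dyadic cube $Q$, let $s_Q$ be its side and $7Q$ the concentric cube of side $7s_Q$.
Let $A_Q$ be the best affine approximation to $F$ in $L^2(7Q)$, and let $\Omega_Q^2$ be the average of $\|F-A_Q\|^2$ over $7Q$.
Then
\begin{equation}\label{eq:dor}
\Omega_Q\lesssim s_Q,\qquad\sum_Qs_Q^{d-2}\Omega_Q^2<\infty.
\end{equation}
The first bound holds because $F$ is Lipschitz.
The second is the theorem of \citet{d1985}, which has a short proof in this case.
Fix a side $s$ and split $F$ into the parts with frequencies $|\omega|\leq1/s$ and $|\omega|>1/s$.
On each $7Q$, approximate the first part by applying Poincar\'e's inequality twice, and approximate the second by zero.
The cubes $7Q$ have bounded overlap, so
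\[
\sum_{Q:s_Q=s}s^d\Omega_Q^2\lesssim\int(s|\omega|\wedge1)^4\|\hat F(\omega)\|^2d\omega.
\]
Multiplying by $s^{-2}$ and summing over dyadic $s$ gives a bound of order $\int|\omega|^2\|\hat F\|^2<\infty$.

\emph{Step 2: Chains of cubes.}
Let $s_Q=2^{-j}$ and $z\in7Q$.
For $i\geq j$, let $R_i$ be the dyadic cube of side $2^{-i}$ containing $z$, so that $R_i\subset7Q$.
The supremum of an affine map over a cube is at most a constant times its root mean square there.
Applying this on $R_j$ and on $R_{i+1}$ gives
\[
\|A_Q(z)-A_{R_j}(z)\|\lesssim\Omega_Q+\Omega_{R_j},\qquad
\|A_{R_i}(z)-A_{R_{i+1}}(z)\|\lesssim\Omega_{R_i}+\Omega_{R_{i+1}},
\]
and likewise $\|A_{R_i}(z)-F(z)\|\lesssim2^{-i}$.
Therefore,
\begin{equation}\label{eq:tele}
\|F(z)-A_Q(z)\|\lesssim\Omega_Q+\sum_{i\geq j}\Omega_{R_i}.
\end{equation}

Consider only $j$ so large that the cutoff equals one on $7Q$ whenever $Q$ meets $\Theta_0$.
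Call $Q$ \emph{bad} if $a_j(\theta)>\tau_j$ for some $\theta\in Q\cap\Theta_0$, and put $\beta_Q=\sqrt{\tau_j}$.
For a bad cube, (\ref{eq:three}) provides $\theta,\eta,\zeta\in7Q$ with $\beta_Qs_Q\leq2\|2F(\theta)-3F(\eta)+F(\zeta)\|$.
Replace $F$ by $F-A_Q$ in this expression and apply (\ref{eq:tele}) at the three points.
By the first bound in (\ref{eq:dor}), cubes of side less than $c\beta_Qs_Q$ contribute $O(c\beta_Qs_Q)$, so for a small constant $c$ they can be discarded.
We obtain a set $\Gamma(Q)$ of dyadic subcubes of $7Q$, with sides between $c\beta_Qs_Q$ and $s_Q$ and at most four of each side, such that
\begin{equation}\label{eq:chain}
\beta_Qs_Q\lesssim\sum_{R\in\Gamma(Q)}\Omega_R.
\end{equation}
A given $R$ belongs to $\Gamma(Q)$ for at most $7^d$ cubes $Q$ of each side.

\emph{Step 3: Packing the bad cubes.}
We claim that
\begin{equation}\label{eq:pack}
\sum_{Q\text{ bad}}s_Q^d\,\Phi_d(\beta_Q^2)<\infty.
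\end{equation}
For $d=1$, (\ref{eq:chain}) and the Cauchy--Schwarz inequality give $\beta_Q^2s_Q^2\lesssim\sum_{R\in\Gamma(Q)}(s_Q/s_R)^{1/2}\Omega_R^2$.
Hence, by (\ref{eq:dor}),
\[
\sum_{Q\text{ bad}}s_Q\beta_Q^2\lesssim\sum_R\frac{\Omega_R^2}{s_R}\sum_{Q:R\in\Gamma(Q)}\Bigl(\frac{s_R}{s_Q}\Bigr)^{1/2}\lesssim\sum_R\frac{\Omega_R^2}{s_R}<\infty.
\]

For $d\geq2$, the restrictions on the sides in $\Gamma(Q)$ imply
\begin{equation}\label{eq:res}
\sum_{R\in\Gamma(Q)}s_R^{2-d}\lesssim s_Q^{2-d}\frac{\beta_Q^2}{\Phi_d(\beta_Q^2)}.
\end{equation}
Indeed, the sum has $O(\log(e/\beta_Q^2))$ terms equal to one if $d=2$, and it is $O((\beta_Qs_Q)^{2-d})$ if $d\geq3$.
Fix a finite collection of bad cubes and let $S$ be the part of (\ref{eq:pack}) that comes from it.
With $Q$ ranging over this collection, define
\[
w_Q=s_Q^{d-1}\frac{\Phi_d(\beta_Q^2)}{\beta_Q},\qquad W_R=\sum_{Q:R\in\Gamma(Q)}w_Q.
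\]
The function $\Phi_d(\beta^2)/\beta$ is increasing and $\tau_j$ is nonincreasing.
Hence $w_Q$, which depends only on $s_Q$, at least halves when $s_Q$ does.
So $W_R$ is at most $2\cdot7^d$ times its largest term, and $W_R^2\lesssim\sum_{Q:R\in\Gamma(Q)}w_Q^2$.
Now (\ref{eq:chain}), the Cauchy--Schwarz inequality, (\ref{eq:dor}), and (\ref{eq:res}) yield
\begin{align*}
S=\sum_Qw_Q\beta_Qs_Q\lesssim\sum_R\Omega_RW_R
&\leq\Bigl(\sum_Rs_R^{d-2}\Omega_R^2\Bigr)^{1/2}\Bigl(\sum_Rs_R^{2-d}W_R^2\Bigr)^{1/2}\\
&\lesssim\Bigl(\sum_Qw_Q^2\sum_{R\in\Gamma(Q)}s_R^{2-d}\Bigr)^{1/2}\lesssim S^{1/2}.
\end{align*}
Thus $S$ is bounded independently of the collection, which proves (\ref{eq:pack}).

By (\ref{eq:pack}), the function $\sum_{Q\text{ bad}}\Phi_d(\beta_Q^2)\one_Q$ is integrable and hence finite almost everywhere.
This gives (\ref{eq:goal}).
\end{proof}

\subsection{Kullback--Leibler Divergence and Variation}

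To pass from $a_j$ to $\ell_{k,j}$, we need to know how large $r$ can be.
The \emph{finite moment condition} at $\theta$ is that, for some $\gamma>0$ and some neighborhood $U$ of $\theta$,
\begin{equation}\label{FM}\tag{FM}
\sup_{\eta\in U}P_\theta r^\gamma<\infty.
\end{equation}
More generally, fix a sequence $1\leq M_1\leq M_2\leq\cdots$ with $M_i\to\infty$ and $M_{2i}\lesssim M_i$.
The \emph{moment growth condition} at $\theta$ is that, for some $C$ and some neighborhood $U$,
\begin{equation}\label{MG}\tag{MG}
\sup_{\eta\in U}\bigl(P_\theta[\log(r\vee1)]^i\bigr)^{1/i}\leq CM_i\qquad\text{for all integers }i\geq1.
\end{equation}
Since $[\log(r\vee1)]^i\leq i!\,\gamma^{-i}r^\gamma$, (\ref{FM}) implies (\ref{MG}) with $M_i=i$.
The normal location model satisfies (\ref{MG}) with $M_i=\sqrt i$.

\begin{thm}[Kullback--Leibler divergence and variation]\label{thm:main}
Fix a class with gauge $\Phi$, a real $k\geq1$, and a nonincreasing sequence $\tau_j\in(0,1]$ with $\inf_j\tau_j^{1/j}>0$.
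\begin{enumerate}
\item[(i)] For every model in the class and almost every $\theta$ at which (\ref{MG}) holds, there is a set $E$ with $\sum_{j\in E}\Phi(\tau_j)<\infty$ such that $\ell_{k,j}(\theta)=o(M_j^k\tau_j)$ off $E$.
\item[(ii)] For every infinite set $E$ with $\sum_{j\in E}\Phi(\tau_j)<\infty$, there is a regular model in the class that satisfies (\ref{MG}) at every $\theta$ and has $\ell_{k,j}(\theta)/(M_j^k\tau_j)\to\infty$ along $E$ for almost every $\theta$.
If $M_i=i$, this model satisfies (\ref{FM}) at every $\theta$ for every $\gamma$.
\end{enumerate}
In particular, taking $\tau_j=M_j^{-k}$, the condition
\begin{equation}\label{ST}\tag{ST}
\sum_{j\geq1}\Phi(M_j^{-k})=\infty
\end{equation}
is necessary and sufficient for $\liminf_j\ell_{k,j}(\theta)$ to be finite almost everywhere in every model of the class that satisfies (\ref{MG}) everywhere.
Under (\ref{ST}), this limit inferior is zero almost everywhere.
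\end{thm}

\begin{rem}
For the divergence in location models, (\ref{ST}) reads $\sum_j1/M_j=\infty$, as in Carleman's condition for the moment problem.
For $V_2$ it reads $\sum_j1/M_j^2=\infty$, so the normal growth $M_j=\sqrt j$ is the largest power that suffices.
In general models, the growth $M_j=\sqrt j$ suffices for the divergence if and only if $d\leq4$.
\end{rem}

\begin{proof}
(i) For $j>k$, H\"older's inequality and (\ref{MG}) with $i=j$ give
\[
P_\theta([\log r]^k\one\{r>4\})\leq(CM_j)^kP_\theta(r>4)^{1-k/j},\qquad\eta\in U.
\]
Hence, for large $j$,
\[
\ell_{k,j}\leq(4CM_j)^ka_j^{1-k/j}=(4C)^k\,M_j^k\tau_j\cdot\tau_j^{-k/j}\,(a_j/\tau_j)^{1-k/j}.
\]
The factor $\tau_j^{-k/j}$ is bounded, and the last factor tends to zero off the set $E$ of Theorem~\ref{thm:gen}.

Part (ii) is proved in Section~\ref{sec:sharp}.
For the last assertions, $M_j$ grows at most polynomially, so $\tau_j=M_j^{-k}$ is admissible.
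If (\ref{ST}) holds, the set $E$ in (i) has an infinite complement.
Otherwise, (ii) applies with $E=\mathbb N$.
\end{proof}

At the scales where $\ell_{k,j}\to0$, we get the exact constant as well as a bound.
This follows from the next proposition, a version of the classical argument for local asymptotic normality \citep[Theorem 7.2]{v1998}.

\begin{prop}[Contribution of the favorable event]\label{prop:exp}
In a regular model, for fixed $\theta$ and $k\geq2$, as $\eta\to\theta$,
\begin{align*}
P_\theta([\log r]\one\{r\leq4\})&=2h(p_\theta,p_\eta)^2+o(|\eta-\theta|^2),\\
P_\theta(|\log r|^k\one\{r\leq4\})&=4h(p_\theta,p_\eta)^2\one\{k=2\}+o(|\eta-\theta|^2).
\end{align*}
\end{prop}

\begin{proof}
Every sequence $\eta\to\theta$ has a subsequence along which $\xi_\eta\to\xi_\theta$ almost everywhere and $(\xi_\eta-\xi_\theta)/|\eta-\theta|\to D=u^\top\dot\xi_\theta$ in $L^2(\mu)$ for a unit vector $u$.
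On $\{p_\theta=0\}$, the derivatives in the directions $u$ and $-u$ are both nonnegative, so $D=0$ there.
Hence $P_\eta(p_\theta=0)=o(|\eta-\theta|^2)$.
Put $y=\xi_\eta/\xi_\theta$.
For bounded measurable $G$ that is continuous at $1$, dominated convergence gives
\[
P_\theta[(y-1)^2G(y)]=G(1)h(p_\theta,p_\eta)^2+o(|\eta-\theta|^2).
\]
For the first claim, take $G(y)=(y^2-1-2[\log y]\one\{y\geq\frac12\})/(y-1)^2$, for which $G(1)=2$, and use $P_\theta(y^2-1)=-P_\eta(p_\theta=0)$.
For the second, take $G(y)=|2\log y|^k\one\{y\geq\frac12\}/(y-1)^2$.
\end{proof}

\begin{cor}[Finite moment condition]\label{cor:FM}
Let a regular model satisfy (\ref{FM}) at every $\theta$.
For almost every $\theta$, the following hold uniformly over $|\eta-\theta|\leq2^{-j}$ as $j\to\infty$ off a set $E$.
\begin{enumerate}
\item[(i)] For a location model, or if $d=1$,
\[
K(p_\theta\midd p_\eta)=2h(p_\theta,p_\eta)^2+o(4^{-j})=\tfrac12(\eta-\theta)^\top I(\theta)(\eta-\theta)+o(4^{-j}),
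\]
where $\sum_{j\in E}1/j<\infty$. In particular, $E$ has density zero.
\item[(ii)] If $d=2$, the same expansion holds, where $\sum_{j\in E}1/(j\log(ej))<\infty$.
\item[(iii)] If $d\geq3$, then $K(p_\theta\midd p_\eta)=o(j^{1-2/d}4^{-j})$, where $\sum_{j\in E}1/j<\infty$.
\end{enumerate}
These statements are optimal even if (\ref{FM}) holds for every $\gamma$.
Along any infinite set $E$ allowed in (i) or (ii), $4^j\sup_\eta K$ can diverge for almost every $\theta$.
The exponent in (iii) cannot be lowered, even along a subsequence.
For $k\geq2$, $4^j\sup_\eta V_k$ can diverge along all scales in a location model of any dimension.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main}(i) with $M_j=j$ and $k=1$.
Take $\tau_j=1/j$ and use Proposition~\ref{prop:exp} for (i) and (ii), and take $\tau_j=j^{-2/d}$ and use (\ref{eq:kajiK}) for (iii).
Density zero follows from Kronecker's lemma.
The three optimality claims follow from Theorem~\ref{thm:main}(ii), (\ref{eq:kajiK}), and (\ref{eq:kajiV}), with $\tau_j=1/j$, $j^{-2/d-\epsilon}$, and $j^{-k}$, respectively.
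In the last two cases, take $E=\mathbb N$.
\end{proof}

\subsection{Bernstein ``Norm''}

By \citet[Theorem 1]{k2026}, for $\delta\in(0,1]$, the bound $\|\delta\log r\|_{P_\theta,B}^2\lesssim h(p_\theta,p_\eta)^2$ is equivalent to
\begin{equation}\label{NC}\tag{NC}
P_\theta(r^\delta\one\{r>4\})\lesssim h(p_\theta,p_\eta)^2,
\end{equation}
and it implies the Hellinger bound on $V_2$.
Corollary~\ref{cor:FM} therefore shows that regularity and (\ref{FM}) do not secure it along any sequence of scales.
A power rate of differentiability secures it at all of them.

\begin{prop}[Bernstein ``norm'']\label{prop:BN}
Let a regular model satisfy (\ref{FM}) at $\theta$ with exponent $\gamma$, and suppose that $\|\xi_{\theta+u}-\xi_\theta-u^\top\dot\xi_\theta\|=O(|u|^\sigma)$ for some $\sigma>1$.
Then (\ref{NC}) holds for $\eta$ near $\theta$ whenever $0<\delta\leq1\wedge\gamma(1-1/\sigma)$.
\end{prop}

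\begin{proof}
By (\ref{eq:three}), $P_\theta(r>4)\lesssim|\eta-\theta|^{2\sigma}$.
By H\"older's inequality, the left side of (\ref{NC}) is $O(|\eta-\theta|^{2\sigma(1-\delta/\gamma)})$, and this exponent is at least two.
\end{proof}

For a twice differentiable root density and $\gamma=1$, we obtain $\delta=1/2$.
Example~\ref{exa:half} below shows that further derivatives do not help.

\section{Sharpness}\label{sec:sharp}

The following proposition gives the converses to Theorems~\ref{thm:loc}--\ref{thm:main}.
For instance, it shows that any summable sequence is eventually dominated, up to a constant, by the sequence $a_j$ of some regular location model.

\begin{prop}[Prescribing the unfavorable event]\label{prop:con}
Fix a class with gauge $\Phi$ and an infinite set $E$.
For $j\in E$, let $\alpha_j\in(0,1]$ and $L_j\geq0$ satisfy $\sum_{j\in E}\Phi(\alpha_j)<\infty$ and $L_j\to\infty$.
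There are a regular model in the class and a constant $C\geq1$ with the following properties.
\begin{enumerate}
\item[(a)] For almost every $\theta$, there is $c>0$ such that, for all large $j\in E$, some $\eta$ with $|\eta-\theta|\leq2^{-j}$ satisfies $P_\theta(r\geq ce^{L_j})\geq c\alpha_j4^{-j}$.
\item[(b)] For every $\theta$, there are disjoint events $A_j$, $j\in E$, with $P_\theta(A_j)\leq C4^{-j}$ such that, whenever $|\eta-\theta|\leq1$, we have $r\leq Ce^{L_j}$ on $A_j$ and $r\leq C$ outside $\bigcup_jA_j$.
\end{enumerate}
\end{prop}

We first deduce what remains of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose $\lambda_j\to\infty$ as in (S2) with $\lambda_j\leq M_j^k$.
Apply Proposition~\ref{prop:con} with $\alpha_j=\lambda_j\tau_j$ and $L_j=M_j\lambda_j^{-1/(2k)}\geq\sqrt{M_j}$.
By (a), $\ell_{k,j}(\theta)\gtrsim\alpha_jL_j^k=\sqrt{\lambda_j}\,M_j^k\tau_j$ for large $j\in E$.

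The condition $M_{2i}\lesssim M_i$ implies that $M_j/M_i$ is bounded by a polynomial in $j/i$.
Hence $M_j\leq C'2^{j/i}M_i$ for all $i$ and $j$.
By (b) and $L_j\leq M_j$,
\[
\bigl(P_\theta[\log(r\vee1)]^i\bigr)^{1/i}\leq\log C+\Bigl(C\sum_j4^{-j}M_j^i\Bigr)^{1/i}\leq\log C+CC'M_i,
\]
which is (\ref{MG}).
If $M_j=j$, then $L_j=o(j)$, so $P_\theta r^\gamma\leq C^\gamma(1+C\sum_{j\in E}4^{-j}e^{\gamma L_j})<\infty$ for every $\gamma$.
\end{proof}

The next two subsections prove Proposition~\ref{prop:con}.
In both, the scale indices range over $E$, and we are free to discard finitely many of them.

\subsection{Location Models}\label{sec:spike}

We add narrow bumps to the tail of a Cauchy density.
First let $d=1$.
Put $g(x)=1/(1+x^2)$, and let $b\geq0$ be smooth and compactly supported in $(0,1)$ with $\int b^2=1$.
Let $X_j=(2^je^{L_j}/\alpha_j)^{1/2}\geq2^{j/2}$.
For large $j$, the interval $[X_j,2X_j]$ contains more than $j$ even integers, so we can successively choose distinct even integers $x_j\in[X_j,2X_j]$.
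Then $g(x_j)\asymp\alpha_j2^{-j}e^{-L_j}$.
Define
\[
b_j(x)=(\alpha_j2^{-j})^{1/2}\,b\bigl(2^j(x-x_j)\bigr),\qquad f\propto\Bigl(\sqrt g+\sum_jb_j\Bigr)^2.
\]
The function $b_j$ is supported in $A_j=(x_j,x_j+2^{-j})$, with $\|b_j\|^2=\alpha_j4^{-j}$ and $\|b_j'\|^2=\alpha_j\|b'\|^2$.
Since $\sum_j\alpha_j<\infty$, the density $f$ is smooth and positive, and its location model is regular.

By translation, it suffices to consider $\theta=0$.
For $|\eta|\leq1$, we have $f(x-\eta)\gtrsim g(x)$ and so $r\lesssim f/g$.
This is $O(e^{L_j})$ on $A_j$ and $O(1)$ outside $\bigcup_jA_j$, while $P_0(A_j)\lesssim\alpha_j4^{-j}$.
This proves (b).
For either of $\eta=\pm2^{-j}$ and $x\in A_j$, the point $x-\eta$ lies in no bump.
Hence $r\gtrsim e^{L_j}$ on the set where $b(2^j(x-x_j))\geq1/2$, which has probability of order $\alpha_j4^{-j}$.
This proves (a).

For $d>1$, multiply $f$ by Cauchy densities in the other coordinates.
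This settles the location class in every dimension, and also the Lipschitz class for $d=1$.

\subsection{General Models of Dimension $d\geq2$}

Let $\Theta=(0,1)^d$.
We introduce atoms whose probabilities nearly vanish on small periodic holes in $\Theta$, using the capacitary profiles familiar from homogenization \citep{cm1982}.
The main task is to keep the Fisher information continuous when the holes of all scales are superposed.

\emph{Step 1: Profiles.}
By (S2), choose $\varepsilon_j\geq\sqrt{\alpha_j}$ with $\varepsilon_j^2/\alpha_j\to\infty$ and $\sum_j\Phi_d(\varepsilon_j^2)<\infty$.
Put $\kappa_j=\Phi_d(\varepsilon_j^2)/\varepsilon_j^2$.
Then $\varepsilon_j\to0$ and $\kappa_j\int_{\varepsilon_j}^{1/4}t^{1-d}dt\asymp1$.
Hence there is a smooth nondecreasing function $v_j$ that equals $0$ on $[0,\varepsilon_j]$, equals $1$ on $[1/4,\infty)$, and satisfies $v_j'(t)\lesssim\kappa_jt^{1-d}$.

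Tile $\Theta$ by dyadic cubes of side $s_j=2^{-j-d}$, which have diameter at most $2^{-j}$.
Let $s_jt_j(\theta)$ be the distance from $\theta$ to the nearest center of such a cube, and define
\[
G_j(\theta)=\sqrt{\alpha_j}\,\kappa_j\,(t_j(\theta)\vee\varepsilon_j)^{1-d}.
\]
We have $\sup G_j\leq\sqrt{\alpha_j}/\varepsilon_j\to0$.
Integration in polar coordinates gives $\int_\Theta G_j^2\lesssim\alpha_j\kappa_j\leq\Phi_d(\varepsilon_j^2)$, so $\sum_jG_j^2<\infty$ almost everywhere.
By Egorov's theorem, there are sets $T_1,T_2,\dots$ covering almost all of $\Theta$, on each of which this series converges uniformly.

\emph{Step 2: Superposition.}
Fix $n$.
Let $u_{n,j}=v_j\circ t_j$ on the cubes of side $s_j$ that meet $T_n$, and let $u_{n,j}=1$ on the other cubes.
The functions $\varphi_j=\sqrt{\alpha_j}\,s_ju_{n,j}$ are smooth and satisfy $|\nabla\varphi_j|\lesssim G_j$.
We claim that $\sum_j|\nabla\varphi_j|^2$ converges uniformly on all of $\Theta$.

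Fix $\eta\in\Theta$ and $J\leq J'$, and let $j$ be the largest index in $[J,J']$ with $\nabla\varphi_j(\eta)\neq0$, if there is one.
Then $\eta$ is within $s_j/4$ of the center of a cube of side $s_j$ that contains some $\theta\in T_n$.
For $i<j$, the centers of the cubes of side $s_i$ are vertices of the grid of side $s_j$, so $s_it_i(\eta)\geq s_j/4$.
Since $|\theta-\eta|\leq\sqrt d\,s_j$, it follows that $t_i(\theta)\leq(1+4\sqrt d)\,t_i(\eta)$, and hence $G_i(\eta)\lesssim G_i(\theta)$.
Therefore,
\[
\sum_{J\leq i\leq J'}|\nabla\varphi_i(\eta)|^2\lesssim\sup_{j\geq J}\sup_\Theta G_j^2+\sup_{T_n}\sum_{i\geq J}G_i^2,
\]
which tends to zero as $J\to\infty$.
This proves the claim.
Thus $\theta\mapsto(\varphi_j(\theta))_j$ is a continuously differentiable map into $\ell^2$ with finite $C^1$ norm.

\emph{Step 3: The model.}
Take atoms $(n,j,+)$ and $(n,j,-)$ with root probabilities
\begin{align*}
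\xi_\theta(n,j,+)&=c_n\sqrt{\alpha_j}\,s_j\bigl(e^{-L_j/2}+u_{n,j}(\theta)\bigr),\\
\xi_\theta(n,j,-)&=c_n\sqrt{\alpha_j}\,s_j\bigl(e^{-L_j/2}+1-u_{n,j}(\theta)\bigr).
\end{align*}
Choose $c_n\in(0,2^{-n}]$ so small that the block with index $n$ has $C^1$ norm at most $2^{-n-1}$.
Place the remaining probability, which is at least $3/4$, on $\{0,1\}^d$, with conditionally independent Bernoulli coordinates of means $(1+\theta_i)/3$.
The resulting root density is continuously differentiable, and the Bernoulli part makes the Fisher information nonsingular.

Let $A_j$ consist of the atoms with index $j$.
Then $P_\theta(A_j)\lesssim4^{-j}$, we have $r\leq4e^{L_j}$ on $A_j$, and $r$ is bounded on $\{0,1\}^d$.
This proves (b).
For (a), let $\theta\in T_n$ and let $Q$ be its cube of side $s_j$.
If $u_{n,j}(\theta)\geq1/2$, take $\eta$ to be the center of $Q$ and consider the atom $(n,j,+)$.
Otherwise, take $\eta\in Q$ with $t_j(\eta)=1/4$ and consider $(n,j,-)$.
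In both cases, the atom has $P_\theta$-probability at least $c_n^2\alpha_js_j^2/4$, and $r\geq e^{L_j}/4$ on it.
This completes the proof of Proposition~\ref{prop:con}.\qed

\subsection{Behavior at a Single Parameter}

In the next two examples, $\Theta=(-1,1)$, $c>0$ is small, and the probability not assigned to the atoms $j=1,2,\dots$ is split between two further atoms in the proportions $(2\pm\theta)/4$.

\begin{exa}[The null set in Theorem~\ref{thm:gen} is needed]
Let $\psi\geq0$ be smooth, equal to $1$ on $(-\infty,1/2]$, and equal to $0$ on $[1,\infty)$.
For any $\alpha_j\in(0,1]$ with $\alpha_j\to0$, put $\xi_\theta(j)=c\sqrt{\alpha_j}\,2^{-j}\psi(2^j\theta)$.
The derivatives of these functions are nonzero on disjoint intervals and tend to zero uniformly, so the model is regular.
Taking $\eta=2^{-j}$ gives $a_j(0)\geq c^2\alpha_j$.
Thus, at a given parameter, $a_j$ can tend to zero arbitrarily slowly.
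\end{exa}

\begin{exa}[The exponent $1/2$ is optimal]\label{exa:half}
Put $\xi_\theta(j)=cj^{-1}[(\theta-2^{-j})^2+16^{-j}]$.
The model is regular, and its root density is infinitely differentiable in $L^2$.
At $\theta=0$, atom $j$ has probability of order $j^{-2}16^{-j}$.
On this atom, $r\lesssim16^j$ for every $\eta$, and $r\asymp16^j$ for $\eta=2^{-j}$.
Hence (\ref{FM}) holds at $0$ with $\gamma=1$.
For $\eta=2^{-j}$, however, the left side of (\ref{NC}) is at least of order $j^{-2}16^{-j(1-\delta)}$, while $h(p_0,p_\eta)^2\asymp4^{-j}$.
So (\ref{NC}) fails for every $\delta>1/2$.
\end{exa}

\section{Application to Maximum Likelihood Selection}\label{sec:app}

Consider a regular location model on $\R$ and $N$ independent samples, each of size $n$.
One sample, with an unknown and uniformly distributed index $\nu^*$, is drawn from $P_\theta$, where $\theta$ is known.
The others are drawn from $P_0$.
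The maximum likelihood estimator of $\nu^*$ selects the sample with the largest likelihood ratio $\Lambda_\nu=\prod_{i=1}^n(p_\theta/p_0)(X_{\nu i})$, and no other rule is correct with higher probability.

For normal data, the required sample size is asymptotic to $2\log N/(I\theta^2)$.
The usual lower bound by Fano's inequality needs a quadratic bound on the divergence \citep[Chapter 2]{t2009}.
We now determine when finite Fisher information alone yields the normal answer.
Fix integers $N_j\geq3$ with $N_j\to\infty$.
Let $n_j$ be the smallest $n$ for which the estimator is correct with probability at least $1/2$ when $\theta=2^{-j}$ and $N=N_j$.

\begin{thm}[Sample size for selection]\label{thm:sel}
The following hold.
\begin{enumerate}
\item[(i)] For every regular location model on $\R$, there is a set $E$ with $\sum_{j\in E}1/\log N_j<\infty$ such that
\[
n_j=(1+o(1))\,\frac{2\cdot4^j\log N_j}{I}\qquad\text{off }E.
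\]
\item[(ii)] For every infinite set $E$ with $\sum_{j\in E}1/\log N_j<\infty$, there is a regular location model with a smooth positive density for which $n_j=o(4^j\log N_j)$ along $E$.
\end{enumerate}
\end{thm}

\begin{rem}
Part (i) has no moment condition, so it covers densities whose divergence is infinite at every nonzero shift.
If $N$ is at most polynomial in $1/\theta$, the normal answer holds, with its constant, on a set of scales of density one.
If $\log N\geq(\log(1/\theta))^{1+\epsilon}$, even its order of magnitude can be wrong along all scales.
\end{rem}

\begin{proof}
(i) By Theorem~\ref{thm:loc} and (S1), there is a set $E$ as stated such that $a_j\log N_j\to0$ off $E$.
Let $j\to\infty$ off $E$ and take $n=\lceil t\,4^j\log N\rceil$ for a fixed $t>0$.
The probability that sample $\nu^*$ has an observation with $p_\theta/p_0>4$ is at most $na_j4^{-j}\to0$.
By Proposition~\ref{prop:exp} and translation invariance, the variable $[\log(p_\theta/p_0)]\one\{p_\theta/p_0\leq4\}$ has mean $(I/2+o(1))\theta^2$ and second moment $O(\theta^2)$ under $P_\theta$.
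Chebyshev's inequality then gives
\[
\frac{\log\Lambda_{\nu^*}}{\log N}\longrightarrow\frac{tI}2\qquad\text{in probability}.
\]
Each of the other likelihood ratios has mean at most one, so their maximum exceeds $N^{1+\epsilon}$ with probability at most $N^{-\epsilon}$.
Hence the probability of a correct selection tends to one if $t>2/I$.

Conversely, let $Q_\nu$ be the law of the data when $\nu^*=\nu$, and let $Q_0$ be their law when no sample is shifted.
For any rule $\hat\nu$,
\[
\frac1N\sum_{\nu=1}^NQ_\nu(\hat\nu=\nu,\ \Lambda_\nu\leq N^{1-\epsilon})\leq N^{-\epsilon}\sum_{\nu=1}^NQ_0(\hat\nu=\nu)=N^{-\epsilon}.
\]
Hence the probability of a correct selection tends to zero if $t<2/I$.
The optimal probability is nondecreasing in $n$, so (i) follows.

(ii) Use the model of Section~\ref{sec:spike} with $\alpha_j=\lambda_j/\log N_j$, where $\lambda_j\to\infty$ is as in (S2), and with $L_j=2\log N_j$.
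For large $j\in E$, property (a) with $\theta=2^{-j}$ and $\eta=0$ gives an event $B$ such that
\[
P_\theta(B)\gtrsim\alpha_j4^{-j},\qquad P_0(B)\lesssim N^{-2}P_\theta(B).
\]
Take $n=\lceil1/P_\theta(B)\rceil$, and select any sample that has an observation in $B$.
Sample $\nu^*$ has one with probability at least $1-1/e>1/2$.
Some other sample has one with probability at most $NnP_0(B)=O(1/N)$.
Thus $n_j\lesssim4^j/\alpha_j=o(4^j\log N_j)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

\citet{k2026} reduced the Hellinger bounds to the event $\{p_0/p>4\}$.
We determined how its probability can be distributed across scales in a regular model (Theorems~\ref{thm:loc} and~\ref{thm:gen} and Proposition~\ref{prop:con}).
This led to the series test (\ref{ST}), which is necessary and sufficient for a moment growth condition to guarantee the Hellinger bound on the divergence or the variation at infinitely many scales, at almost every parameter (Theorem~\ref{thm:main}).

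Under the finite moment condition, the three discrepancy measures behave differently.
The divergence has its Fisher expansion outside a thin set of scales in location models and in dimensions one and two, but this can fail from dimension three on.
The variation can violate the Hellinger bound at all scales in every dimension, and so can the Bernstein ``norm''.
A power rate of differentiability restores all three bounds (Proposition~\ref{prop:BN}).
Finally, the same control of the unfavorable event shows that the Fisher information determines the sample size for selection among polynomially many populations on a set of scales of density one (Theorem~\ref{thm:sel}).

\end{document}
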